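# Dynamic MPC Algorithms without a Coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic algorithms in the Massively Parallel Computation model often rely on a coordinator, a machine that takes part in every operation. We ask what it costs to do without one. Call an algorithm on $\mu=N^{\Theta(1)}$ machines *$\Lambda$-balanced* if each operation communicates at most $\Lambda$ words and each machine handles at most $\Lambda$ words during any $\mu$ consecutive operations.

Consider maximal matching in bounded-degree graphs of size $N$, under updates and queries. When $\Lambda$ is a sufficiently large power of $\log N$, the deterministic round complexity is $\Theta(\log N/\log\log N)$, while a randomized algorithm takes $O(\log\log N)$ rounds against an oblivious adversary. When $\Lambda=2^{\log^\gamma N}$ for a constant $0<\gamma<1$, the two bounds become $\Theta(\log^{1-\gamma}N)$ and $O(1)$. Even randomized algorithms must activate $\Omega(\sqrt{\log N/\log(\Lambda\log N)})$ machines per query.

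The lower bounds are unconditional, allow unlimited memory per machine, and also hold for connectivity and minimum spanning forests. The upper bounds come from general simulations of sequential algorithms. They use $O(\Lambda N)$ total memory, and the deterministic one is non-uniform.

## 1 Introduction

Italiano, Lattanzi, Mirrokni and Parotsidis [15] introduced the dynamic MPC (DMPC) model. It measures an algorithm by its rounds, its active machines and its communication, and an algorithm is *ideal* if all three are constant. Their maximal matching algorithm activates $O(1)$ machines, but sends every operation through a coordinator. Their connectivity algorithm has no coordinator, but activates all machines. Their reduction from sequential algorithms performs the entire computation on one machine.

They regard it as a weakness of the model that such bottlenecks go unpenalized. As a remedy they suggest measuring the entropy of the traffic between pairs of machines under a random update. This raises a question that they do not consider: *is a bottleneck the unavoidable price of being fast?*

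Entropy alone cannot settle this. Add to every update $\log\mu$ dummy messages between random pairs of machines, each as long as the bound on the real communication. By concavity the entropy becomes $2\log\mu-O(1)$, nearly its maximum, and the coordinator is still there. We therefore bound the load of each machine directly. If an operation may communicate $\Lambda$ words, then a machine's fair share of $\mu$ consecutive operations is about $\Lambda$ words. We require that no machine exceed this share.

The requirement is hard to meet even for local problems. A vertex that is queried often overloads the machine holding it, so its data must move. The place that records where it went then becomes busy in turn. We show that deterministic algorithms cannot shorten this chain of indirections, and that randomized algorithms can shorten it exponentially.

**Related work.** Later work on dynamic MPC concentrates on batches of updates [6, 9, 10, 18]. It bounds rounds, memory or communication, but not the load of one machine across operations.

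Wattenhofer and Widmayer [22] prove a bottleneck for distributed counters whose requests originate at all processors. In our model the algorithm chooses where requests enter, so a counter is easy. Aspnes, Eisenstat and Yin [1] prove an $\Omega(\log\log n)$ probe bound for static low-contention data structures with passive memory cells. Fan et al. [11] balance skewed requests using a front-end cache, which is itself a coordinator. The logarithmic lower bounds for oblivious RAM [16] and memory checking [4] rest on privacy or integrity requirements that are absent here.

**Our results.** Table 1 states the results for maximal matching in bounded-degree graphs, which has an ideal algorithm when balance is not required.

| Algorithms | Balance $\Lambda$ | Bound per operation | Reference |
|---|---|---|---|
| Deterministic | $\log^3N\le\Lambda\le N^{o(1)}$ | $\Theta(\log N/\log\Lambda)$ rounds | Theorems 3.2, 4.3 |
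| Randomized | $\log^{c}N$, $c$ a large constant | $O(\log\log N)$ rounds | Theorem 5.3 |
| Randomized | $2^{\log^\gamma N}$, $0<\gamma<1$ | $O(1/\gamma)$ rounds | Theorem 5.3 |
| Randomized | $\Lambda\ge\log N$ | $\Omega(\sqrt{\log N/\log\Lambda})$ active machines | Theorem 6.4 |

*Table 1: Worst-case bounds. The lower bounds apply to queries.*

*Lower bounds.* Both lower bounds hold on graphs that consist of disjoint edges. They imply that an algorithm with $N^{o(1)}$ communication per operation must overload some machine by a polynomial factor in either of two cases: it is deterministic and takes $O(1)$ rounds, or it activates $O(1)$ machines. In particular, no ideal algorithm is $N^{o(1)}$-balanced. The deterministic bound also holds for approximate matching. The randomized bound uses epochs as in Fredman and Saks [12] and, as in [4], compares recently written keys with untouched ones.

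*Simulations.* The upper bounds apply to every sequential algorithm with a worst-case time bound. The deterministic simulation uses the majority rule of Upfal and Wigderson [21], with a greedy assignment analyzed in the manner of [2].

The randomized simulation starts from the hierarchical tables of oblivious RAM [13, 19]. Locally decodable codes have been used before to spread load [14] and inside such hierarchies [7, 17], and a recursion of doubly logarithmic depth appears in distance amplification for these codes [8]. The new ingredient is a sequence of increasingly dense *samples* of the access history. Each sample pays for its own encoding and protects the next one from repeated queries.

**Road map.** Section 2 defines the model. Sections 3 and 4 give the deterministic lower and upper bounds. Sections 5 and 6 give the randomized upper and lower bounds. Section 7 lists open problems.

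## 2 The model

There are $\mu$ machines, where $N^\epsilon\le\mu\le N^{1-\epsilon}$ for a constant $\epsilon>0$. A word has $\Theta(\log N)$ bits, local computation is free, and $N$ is sufficiently large. The input starts empty and undergoes $\mathrm{poly}(N)$ *operations*, each an update or a query.

Operation $t$ is delivered to a nonempty set $E_t$ of *entry machines*. This set may depend on the whole history, but not on operation $t$ itself. Machines that wake up on their own count as entry machines. Delivery to the owner of a vertex can be simulated by forwarding from machine $t\bmod\mu$.

At most $N$ synchronous rounds follow. A machine becomes *active* when it receives the operation or a message, and only active machines send. Each delivery or message costs at least one word. The answer is a function of what the active machines know at the end. The *load* of a machine is the number of words it sends and receives.

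**Definition 2.1.** An algorithm is *$\Lambda$-balanced* if every operation communicates at most $\Lambda$ words, and every machine has load at most $\Lambda$ in every $\mu$ consecutive operations. A randomized algorithm must meet the second condition with probability at least $1-1/N$ on each fixed sequence of operations.

In our algorithms the only entry machine is $t\bmod\mu$. It passes a *token* of bookkeeping data to the next entry machine, and we count this communication.

**Large communication.** Balance is cheap when a whole machine fits in a message. Suppose an algorithm uses $\mu_0=\Theta(\sqrt N)$ machines of $O(\sqrt N)$ words, starts each operation at a coordinator, and activates $O(1)$ machines, as the maximal matching algorithm of [15] does. Host these machines on $2\mu_0$ physical ones, and keep their locations and a queue of vacant hosts in the token. The entry machine fetches the machines it needs, simulates them, and sends them to the hosts that have been vacant longest. A vacated host then rests for $\Omega(\mu_0)$ operations, so the result is $O(\sqrt N)$-balanced. Our interest is in much smaller $\Lambda$.

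**Membership.** The lower bounds are proved for the problem of maintaining a set $Z\subseteq[n]$, with $n=\Theta(N)$, under $\mathit{insert}(x)$ and $\mathit{test}(x)$. Represent each key by its own pair of vertices, joined by an edge when the key is in $Z$. A test then asks whether the pair is matched, connected, or joined in the spanning forest. Hence the bounds hold for maximal matching, connectivity and minimum spanning forests.

In *$\alpha$-approximate* membership, the keys whose test would currently return yes must form a subset of $Z$ of size at least $|Z|/\alpha$. This covers $\alpha$-approximate matching.

**Snapshots.** The *view* of a machine lists everything it has received, with senders and times. Its behavior is determined by its name, its view, the current time and the algorithm's coins. Put
$$\lambda=\lceil c_0\Lambda\log N\rceil$$
for a large constant $c_0$. A *snapshot* of a machine before operation $t\le\mu$ consists of its name, its view, the number $t$, a flag for membership in $E_t$, and one spare word. If the machine's load so far is at most $\Lambda$, we can write its snapshot in exactly $\lambda$ bits. This holds however much memory the machine has.

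**Sequential algorithms.** A *$(D,P)$-algorithm* has $O(N)$ words of memory, initially zero. Each operation consists of $D$ *steps* and uses $O(DP)$ words of temporary space. A step reads $P$ distinct addresses, chosen on the basis of the operation and the earlier steps, and then overwrites them. A RAM algorithm with $O(N)$ space and worst-case time $u$ is an $(O(u),1)$-algorithm.

Maximal matching in bounded-degree graphs has a $(2,O(1))$-algorithm. The first step reads the adjacency arrays and mates of the two endpoints. The second reads these again, together with the mates of their neighbors. It applies the update and matches each free endpoint to a free neighbor, if there is one.

We use the following Chernoff bound. A sum of independent variables in $[0,M]$ with mean at most $E$ is at most $2E+O(M\log N)$ *with high probability*, meaning with probability $1-N^{-c}$ for any desired constant $c$. For this, $O(\log N)$-wise independence suffices [20].

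## 3 A round lower bound for deterministic algorithms

**Overview.** The adversary fixes a set of target machines and issues any test that would touch one. Balance forces the algorithm into a state where no such test exists. We choose the targets so that every set avoiding them is small compared with its description. The machines reachable in $r$ rounds are described by the snapshots of those reachable in $r-1$ rounds, so the reachable set grows slowly.

**The targets.** Fix a deterministic $\Lambda$-balanced algorithm. Suppose a bit string $\sigma$ lists snapshots of some machines, with a round number $r$ in their spare words. For each key $x$, simulate $r$ rounds of $\mathit{test}(x)$, letting only the listed machines send. Let $F(\sigma)$ be the set of machines that become active for at least one $x$. For malformed strings put $F(\sigma)=\emptyset$.

**Lemma 3.1.** *There is a set $\Theta$ of fewer than $\mu/(2\Lambda)$ machines that meets $F(\sigma)$ for every nonempty string $\sigma$ with $|F(\sigma)|\ge16\Lambda|\sigma|$.*

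*Proof.* Include each machine independently with probability $1/(8\Lambda)$. By Markov's inequality, the size bound fails with probability at most $1/4$. A qualifying string of length $\ell$ is missed with probability at most $e^{-2\ell}$. Finally, $\sum_{\ell\ge1}2^\ell e^{-2\ell}<1/2$. ∎

**Theorem 3.2.** *If a deterministic $\Lambda$-balanced algorithm for $\alpha$-approximate membership answers tests in $R$ rounds, then $\lambda^{2R+2}\ge\mu/\alpha$.*

*Proof.* Let $k=\lfloor\mu/2\rfloor$, and insert the elements of a $k$-subset $Z$ of $[n]$. Then, as long as some test would activate a machine of $\Theta$, perform such a test. The total load on $\Theta$ in the first $\mu$ operations is less than $\mu/2$. So the process stops before some operation $t\le\mu$, in a state where no test would activate a machine of $\Theta$.

In this state, let $U_r$ be the set of machines that are active after $r$ rounds of $\mathit{test}(x)$ for at least one $x$. Then $U_0=E_t$ has at most $\Lambda$ elements. Every sender in the first $r$ rounds belongs to $U_{r-1}$. Hence $U_r=F(\sigma)$, where $\sigma$ lists the snapshots of $U_{r-1}$. Since $U_r$ avoids $\Theta$, Lemma 3.1 gives
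$$|U_r|<16\Lambda\lambda\,|U_{r-1}|\le\lambda^2|U_{r-1}|.$$
The snapshots of $U_R$ therefore occupy at most $\ell=\Lambda\lambda^{2R+1}$ bits. They determine the answers to all tests, and so determine a subset of $Z$ of size at least $k/\alpha$.

A fixed set of that size is contained in at most a fraction $(k/n)^{k/\alpha}\le2^{-k/\alpha}$ of the $k$-subsets. There are fewer than $2^{\ell+1}$ strings of length at most $\ell$, and every $Z$ yields one. Thus $\ell+1\ge k/\alpha$. As $16\ell\le\lambda^{2R+2}$, the theorem follows. ∎

## 4 Deterministic simulation of sequential algorithms

**Overview.** We simulate a $(D,P)$-algorithm in *phases* of $\mu$ operations. Recently used addresses live in tries whose nodes move whenever they are read. All other addresses live in a replicated *cold store*, which each address uses at most twice per phase. After changing $N$ by a constant factor, the addresses are $[N]$.

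**Moving tries.** Fix $2\le f\le N$ and let $\delta=\lceil\log_fN\rceil$. A moving trie is an $f$-ary trie of depth $O(\delta)$ that keeps only nodes with a key below them. Nodes of all tries are numbered consecutively as they are created, and node $\nu$ is stored at machine $\nu\bmod\mu$. The token holds the numbers of the roots and the next unused number.

To search for, insert or delete $p$ keys, the entry machine fetches their search paths level by level. Fetching a node erases it from its machine. The entry machine then writes the updated paths back under fresh numbers. It can extract the $p$ smallest keys in the same way, by fetching the $p$ leftmost nodes of each level. Either task takes $O(\delta)$ rounds and creates $O(p\delta)$ nodes of $O(f)$ words. Each node is written once and fetched at most once.

**The cold store.** Let $d=O(\log N)$ be odd, with $2^d\ge4\mu N$. Each address has $d$ copies, and each copy holds a value and a phase number. A write updates a majority of the copies. A read consults a majority and returns the newest value. The placement of the copies is hard-wired into the program, which makes the simulation non-uniform.

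**Lemma 4.1.** *The copies can be placed so that each machine holds $O(Nd/\mu)$ of them and, for every set $U$ of at most $\mu/16$ machines, at most $|U|$ addresses have a majority of their copies in $U$.*

*Proof.* Place the copies independently and uniformly. The first property holds with high probability. A given address has a majority in $U$ with probability at most $2^d16^{-d/2}=2^{-d}$. So the second property fails with probability at most $\sum_{u\ge1}(\mu N2^{-d})^u\le1/3$. ∎

**Handling a step.** We maintain three moving tries: the *current cache*, the *previous cache*, and a table with one counter per machine. A step proceeds as follows.

1. Search for its $P$ addresses in both caches, giving priority to the current one.
2. Read the missing addresses from the cold store.
3. Put the new values in the current cache.
4. Extract $P$ entries from the previous cache, or all that remain, and write them to the cold store.

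Each cold access uses the $(d+1)/2$ copies whose machines have the smallest counters, and increments a counter once for each copy used. The entry machine fetches the relevant counters in a batch and makes these choices one after another.

A cache receives at most $DP\mu$ entries, so the previous cache is empty by the end of the phase. The current cache then becomes the previous one, and the counters are reset. Obsolete nodes are dropped when their machine is next active.

An address absent from both caches has either never been accessed or had its latest value written back. Since two majorities intersect, all reads are correct. In one phase, an address is read from the cold store at most once and written to it at most once.

**Lemma 4.2.** *Every counter is $O(DP\log N+\log^2N)$.*

*Proof.* Let $U_\ell$ be the set of machines whose counter is at least $\ell$ at the end of the phase. There are at most $2DP\mu d$ increments, so $|U_\ell|\le\mu/16$ for all $\ell\ge32DPd$. Fix such an $\ell$.

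Call an access *high* if it uses a machine whose counter is already at least $\ell$. By the greedy rule, its address has a majority of its copies in $U_\ell$. By Lemma 4.1 there are at most $2|U_\ell|$ high accesses, and they make at most $2d|U_\ell|$ increments. Other accesses never raise a counter above $\ell+d$. So each machine of $U_{\ell+5d}$ receives at least $4d$ increments from high accesses, which gives $|U_{\ell+5d}|\le|U_\ell|/2$. After $O(\log\mu)$ halvings the set is empty. ∎

**Theorem 4.3.** *For $2\le f\le N$, every deterministic $(D,P)$-algorithm has a non-uniform deterministic $\Lambda$-balanced simulation with $O(D\lceil\log_fN\rceil)$ rounds per operation, where $\Lambda=O(DPf\log^2N)$. Each machine uses $O(\Lambda+(N/\mu)\log N)$ words.*

*Proof.* An operation takes $O(D\delta)$ rounds and fetches or creates $O(DPd\delta)$ nodes. This bounds its communication and the load of its entry machine.

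A window of $\mu$ operations meets at most two phases, so it involves only nodes created in three consecutive phases. Since the nodes are placed cyclically, each machine holds $O(DPd\delta)$ of them, and each contributes $O(f)$ to its load. Lemma 4.2 bounds the load from the cold store, and Lemma 4.1 bounds its memory. ∎

**Remark 4.4.** If randomness is allowed, one moving trie can hold the whole memory, with each new node placed on a random machine. Each node is transferred at most twice. By the Chernoff bound this simulation is $O(DPf\log N)$-balanced, and it activates $O(DP\lceil\log_fN\rceil)$ machines per operation.

## 5 Randomized simulation of sequential algorithms

**Overview.** A static table encoded with a Reed–Muller code can be read without favoring any cell. With polylogarithmically many reads per lookup, however, the code has polynomial overhead. We can afford this overhead for a sparse random sample of the accesses.

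An address that is accessed often soon appears in the sample, and from then on it has no reason to consult older tables. The tables of a denser sample therefore see few repetitions of any one address. They can be encoded in shorter blocks, with smaller overhead. After $O(\log\log N)$ repetitions of this idea, the sample contains every access.

Pad the addresses so that $N$ and $P$ are powers of two. Fix an integer $a\ge2$. Let $h_0$ be the least power of two that is at least $4\log N$, and put $h=h_0^a$. We may assume $DPh^c\le N$ for a large constant $c$. Otherwise the bound claimed below lets the token carry the whole memory.

**The code.** Let $\mathbb F$ be the field with $h_0h$ elements, and fix $H\subseteq\mathbb F$ of size $h$. To encode $b\le N$ symbols, take the least $v\ge1$ with $h^v\ge b$. Regard the message, padded with zeros, as a function on $H^v$, and extend it to a polynomial of degree less than $h$ in each variable. The codeword lists its values on $\mathbb F^v$, and has length
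$$|\mathbb F|^v=(h^v)^{1+1/a}\le b^{1+1/a}h^2.$$

The total degree is at most $v(h-1)\le|\mathbb F|-2$. So we can recover the symbol at $u\in H^v$ by choosing $y\in\mathbb F^v$ uniformly and interpolating from the points $u+zy$, $z\ne0$. Each of these points is uniformly distributed. Encoding takes $v$ passes of univariate interpolation, one along each axis. Symbols that are vectors are encoded coordinatewise.

**Tiers.** Number the accesses $1,2,\dots$, with $P$ accesses in each step. The *record* of an access consists of its address, its number and the value written. Define
$$\theta_0=N,\qquad\theta_i=2^{\lfloor(\log\theta_{i-1})/a\rfloor},$$
and let $r$ be the first index with $\theta_r=1$. Then $r\le1+\log_a\log N$ and $\theta_{i-1}^{1/a}\le2\theta_i$.

For $1\le i\le r$, *tier $i$* samples one uniformly random access from each consecutive block of $\theta_i$ accesses, independently for all blocks and tiers. The position is drawn when the block begins. Tier $r$ contains every access.

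**Tables.** Consider a dyadic interval of $T\ge\theta_i$ accesses. It contains $k=T/\theta_i$ records of tier $i$. Its tier-$i$ *table* keeps the latest of these records for each address.

The table has $k$ slots, and address $x$ goes to slot $\varphi(x)\bmod k$, for a random hash function $\varphi:[N]\to[N]$. Each slot has room for $O(\log N)$ records, so with high probability no slot overflows. Divide the slots into *groups* of
$$b=\min(k,\theta_{i-1})$$
slots. Encode each group, treating a slot as one symbol. Repeat the codeword as few times as possible so that the group has at least $b\theta_i|\mathbb F|$ symbols. Each symbol is stored in its own *cell*. Since $b^{1/a}\le2\theta_i$, the table has $Th^{O(1)}$ cells.

To look up $x$, we decode its slot from a random copy of its group's codeword. This reads any given cell of the group with probability at most $1/(b\theta_i)$.

**Building a table.** A table is computed from its records by a fixed circuit, using sorting networks [3] as in [13]. Each record carries its hash value.

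1. Sort by address and number, and erase every record that is followed by another with the same address.
2. Add a full slot of fillers for each slot, and sort by slot with the fillers last.
3. Erase the items that exceed the capacity of their slot, and sort the erased items to the end.
4. Encode the groups and copy the codewords.

With word-size gates of bounded fan-in and fan-out, this circuit has size $Th^{O(1)}$ and depth at most some $\Delta=(\log N)^{O(1)}$. Each wire is a cell that is written once and read once.

Let $T_0$ be the least power of two that is at least $2P\Delta$. We build tables for all dyadic intervals of length $T$ with $\max(\theta_i,T_0)\le T<N$. Each is built during the $T/P\ge2\Delta$ steps that follow its interval. For this, cut every layer of the circuit into pieces of $Ph^{O(1)}$ gates, so that there are at most $T/(2P)+\Delta\le T/P$ pieces in all. In each step the entry machine evaluates one piece, in $O(1)$ rounds.

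Tier $r$ also has a *base table*, which holds the latest record of every address up to some multiple of $N$. It has $T=k=N$. It is rebuilt every $N$ accesses in the same way, from the last $N$ records and the list of at most $N$ records that survived in the previous base circuit.

**Bookkeeping.** Suppose $\tau$ accesses are complete, and put
$$e_j=\max\{0,\;2^j(\lfloor\tau/2^j\rfloor-1)\},\qquad J=\log N.$$
The tables of length $2^j$ that end by $e_j$ are finished. The range $(e_{j+1},e_j]$ consists of at most two dyadic intervals of length $2^j$.

Let $2^{j_i}=\max(\theta_i,T_0)$. The *live* tables of tier $i$ are those of the intervals just described, for $j_i\le j<J$. The base table for $(0,e_J]$ is also live, if $e_J>0$. The token holds the $O(T_0)$ records of tier $i$ that come after $e_{j_i}$. This gives the following invariant.

**Invariant 5.1.** *In each tier, the live tables and the token cover $(e_J,\tau]$. In tier $r$ they cover $(0,\tau]$. Every live table ends at some $e\ge e_J$, and is live only while $\tau<e+4T$.*

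Cells have names that are never reused. A second random hash function $\psi$ assigns them to machines. Both hash functions are $O(\log N)$-wise independent, and their seeds travel in the token. Each cell has a known expiry time, and a machine drops expired cells when it is next active.

**Handling a step.** The $P$ addresses are processed in parallel. For an address $x$, start with $s=0$. For $i=1,\dots,r$ in turn:

1. Look up $x$, in parallel, in every live table of tier $i$ whose interval ends at or after $s$. Also inspect the tier-$i$ records in the token.
2. Let $s$ be the largest number of a record of $x$ seen so far.

A skipped table contains only records older than $s$. So after stage $i$, the number $s$ is at least that of every tier-$i$ record of $x$ in $(e_J,\tau]$. After stage $r$ we have the latest record of $x$, and hence its value. If there is no record, the value is zero.

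The entry machine then adds the sampled new records to the token and writes them to the input cells of the circuits that will need them. Finally, it advances the $O(r\log N)$ circuits under construction.

**Lemma 5.2.** *With high probability, every cell is read $O(\log^2N)$ times during its entire life.*

*Proof.* Fix the operations and any coins of the simulated algorithm, so that the sequence of accesses is fixed. We analyze the run with slots of unlimited capacity, which equals the real run unless a slot overflows. In this run, the lookups performed depend only on the samples.

Fix a tier-$i$ table that ends at $e$. By Invariant 5.1 it receives at most $4T=4k\theta_i$ lookups. If $b=k$, it has one group, and this group receives at most $4b\theta_i$ lookups. This is always the case in tier 1.

Otherwise $i\ge2$ and $b=\theta_{i-1}$. Suppose that an access to $x$ after $e$ is sampled in tier $i-1$. In every later step in which the table is live, stage $i-1$ finds $s>e$, so $x$ skips the table. Consider the first $m$ accesses to $x$ after $e$, and let $m_\beta$ of them lie in block $\beta$ of tier $i-1$. The probability that none is sampled is
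$$\prod_\beta(1-m_\beta/\theta_{i-1})\le\exp(-m/\theta_{i-1}).$$
So with high probability each address is looked up in the table $O(b\log N)$ times.

Condition on the samples. The function $\varphi$ sends each address to a given group with probability $b/k$. By the Chernoff bound, the group receives at most $8b\theta_i+O(b\log^2N)$ lookups.

In both cases, now condition also on $\varphi$. Each lookup in the group reads a given cell independently with probability at most $1/(b\theta_i)$. Another Chernoff bound gives $O(\log^2N)$ reads. A union bound over the polynomially many tables, addresses and cells completes the proof. ∎

**Theorem 5.3.** *For every integer $a\ge2$, every $(D,P)$-algorithm has a randomized $\Lambda$-balanced simulation with $O(D(1+\log_a\log N))$ rounds per operation, where $\Lambda=DP(\log N)^{O(a)}$. On every fixed sequence of operations, with high probability, the simulation is exact and each machine uses $O(\Lambda)+(N/\mu)(\log N)^{O(a)}$ words.*

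*Proof.* A step takes $2r+O(1)$ rounds. Its lookups, circuit pieces and token amount to $Ph^{O(1)}$ words. So an operation communicates at most $\Lambda_0=DPh^{O(1)}$ words, and each machine is the entry machine once per window.

The total traffic to and from cells in a window is at most $\mu\Lambda_0$. A cell holds $O(\log N)$ words, so by Lemma 5.2 it accounts for $O(\log^3N)$ words of this traffic. The pattern of cell accesses is independent of $\psi$. Hence, with high probability, the cells of each machine contribute at most $2\Lambda_0+O(\log^4N)$ to its load in every window.

At any time there are $Nh^{O(1)}$ unexpired cells. The same Chernoff bound gives the memory bound. ∎

**Corollary 5.4.** *The three round bounds of Table 1 hold for maximal matching in bounded-degree graphs, with $O(\Lambda N)$ total memory.*

*Proof.* Use the $(2,O(1))$-algorithm of Section 2. For the first row, combine Theorem 3.2 with Theorem 4.3 for $f=\Theta(\Lambda/\log^2N)$. For the other two rows, apply Theorem 5.3 with $a=2$ and with $a=\lfloor\log^{\gamma/2}N\rfloor$. ∎

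## 6 A lower bound on the number of active machines

Consider a randomized $\Lambda$-balanced algorithm for exact membership. Assume that each test activates at most $A$ machines in total and is correct with probability at least $2/3$.

**Overview.** We request keys at many frequencies and on many time scales. We find a scale on which tests of random keys can be replayed from a short summary. The replay fails on frequently requested keys. This forces the replay of such a key to visit some machine at a rate tied to the key's frequency. But the summary is too short to distinguish these keys from random ones. A random key must therefore have such a machine for every frequency, which is more machines than it can activate.

**The hard sequence.** Suppose for contradiction that $A^2\le\log\mu/(10^5\log\lambda)$. Set
$$B=\lambda^8,\quad g=5A,\quad J=100A,\quad G=B^{4g},\quad k=B^{g+1},\quad T_j=G^{3j}\ \ (1\le j\le J).$$
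Then $T_J\le\mu/2$ and $q:=gJ\le\lambda$.

The sequence has $T_J$ *turns*. For each scale $j$, divide the turns into *epochs* of $T_j$ turns. For each such epoch and each $i\in[g]$, draw a list of $T_j/B^i$ independent uniform keys.

In each turn, draw a pair $(j,i)$ uniformly, and then a uniform position in the current list of that pair. Let $x$ be the key in that position. The turn performs $\mathit{test}(x)$, followed by $\mathit{insert}(x)$ if $x$ is new and by a second test otherwise. All these choices are independent of the algorithm's coins.

**Choosing a scale.** Let $P_t(x)$ be the set of machines that $\mathit{test}(x)$ would activate at the start of turn $t$. The *popularity* of a machine at that time is the fraction of keys $x$ for which it lies in $P_t(x)$. Popularities sum to at most $A$.

The *bands* $[1/(T_jG),\,G/T_j)$ are disjoint, and the popularities of the machines in $P_t(x)$ meet at most $A$ of them. So there is a scale $j$ such that, for a random run and uniform $t$ and $x$, the set $P_t(x)$ contains a machine of band $j$ with probability at most $A/J=0.01$. Fix this scale and write $T=T_j$.

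Choose a uniform epoch of scale $j$, and independent uniform turns $t_1,\dots,t_k$ in it. Let $\Pi$ consist of the coins, the index of the epoch, and all operations before it. Let $W$ be the set of machines active during the epoch, so that $|W|\le2\Lambda T$.

**Replaying tests.** Let $K_s$ be the set of machines of popularity at least $G/T$ at turn $t_s$. It contains the entry machines and has at most $AT/G$ elements. The *summary* $Y$ lists the snapshots of $K_s$ at turn $t_s$, for all $s\in[k]$. Unless balance fails, which has probability $o(1)$, its length is at most
$$k\lambda AT/G\le T/B^{3g-2}.\tag{1}$$

The *replay* of $x$ at $s$ runs $\mathit{test}(x)$ at turn $t_s$ with modified views. Machines in $K_s$ have their true views, and all others have their views from the start of the epoch. If a round would bring the number of active machines above $A$, the replay stops before that round and answers no. Let $Q_s(x)$ be the set of machines outside $K_s$ that the replay activates. All replays are determined by $(\Pi,Y)$.

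A replay agrees with the true test up to and including the first activation of a machine in $W\setminus K_s$. So if their answers differ, there is a *witness*
$$c\in W\cap P_{t_s}(x)\cap Q_s(x).\tag{2}$$

Call a set $X$ of keys *admissible* for $s$ if each machine lies in $Q_s(x)$ for at most $n/(TG)$ keys $x\in X$. Let $X_s$ be the lexicographically first among the largest admissible sets. It is also determined by $(\Pi,Y)$.

**Lemma 6.1.** *For uniform $x$ and $s$, we have $x\notin X_s$ with probability at most $0.01+o(1)$, and the replay answers yes with probability at most $1/3+0.01+o(1)$.*

*Proof.* Call $x$ *plain* if $P_{t_s}(x)$ contains no machine of band $j$ and none of $W\setminus K_s$. A machine outside both $K_s$ and band $j$ has popularity below $1/(TG)$. So $x$ is plain with probability at least $0.99-2\Lambda/G$.

Plain keys are replayed exactly, and they form an admissible set. This proves the first claim. For the second, a uniform key has been inserted with probability at most $\mu/n=o(1)$, so its true test answers yes with probability at most $1/3+o(1)$. ∎

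From now on, reset $Q_s(x)$ to be empty when $x\notin X_s$, and write $Q(x)=\bigcup_sQ_s(x)$. The *multiplicity* of a machine $c$ for $x$ is the number of indices $s$ with $c\in Q_s(x)$. Let $f_i(x)$ be the fraction of indices $s$ for which $Q_s(x)$ contains a machine whose multiplicity for $x$ lies in
$$[\,k/B^{i+1/2},\;k/B^{i-1/2}\,).\tag{3}$$
These ranges are disjoint and $|Q_s(x)|\le A$. Hence
$$\sum_{i=1}^gf_i(x)\le A.\tag{4}$$

**Frequent keys.** Fix $i\in[g]$. Let $y_1,\dots,y_\ell$, where $\ell=T/B^i$, be the list of the pair $(j,i)$ in the chosen epoch. This list is independent of $\Pi$. Say that position $p$ *collides* if $Q(y_p)$ meets $Q(y_{p'})$ for some $p'<p$.

**Lemma 6.2.** *With probability $1-o(1)$, at most $2\ell/B$ positions collide, and each of the following functions has an average over the list within $1/B$ of its average over $[n]$: the function $f_i(x)$, the fraction of $s$ with $x\notin X_s$, and the fraction of $s$ whose replay of $x$ answers yes.*

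*Proof.* Fix $\Pi$ and any candidate string for $Y$. The three functions are then fixed. By Hoeffding's inequality, each average deviates by more than $1/B$ with probability at most $2\exp(-2\ell/B^2)$.

Given $y_1,\dots,y_{p-1}$, their sets $Q$ contain at most $\ell kA$ machines. By admissibility, each lies in $Q(y_p)$ with probability at most $k/(TG)$. So $p$ collides with conditional probability at most $Ak^2/G\le1/B$. The number of collisions therefore exceeds $2\ell/B$ with probability at most $\exp(-2\ell/B^2)$.

By (1), the summary has at most $\ell/B^8$ bits. Since $\ell/B^2\to\infty$, a union bound over all strings of at most this length proves the lemma. ∎

**Lemma 6.3.** *With probability $1-o(1)$, for every position $p$ and machine $c$, at most $2k\lambda^2/B^i$ indices $s$ satisfy $c\in P_{t_s}(y_p)$.*

*Proof.* Condition on the lists and the coins. Call a turn $t$ of the epoch *exposed* if $c\in P_t(y_p)$. This is determined before the turn's random choice, which selects position $p$ of our list with probability $1/(q\ell)$.

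The probability that there are at least $\lambda q\ell$ exposed turns, and that fewer than $\lambda/2$ of the first $\lambda q\ell$ select $p$, is at most $\exp(-\lambda/8)$. But $\lambda/2>\Lambda$ such selections would overload $c$. Take a union bound over the at most $\mu^2$ pairs $(p,c)$. With probability $1-o(1)$, the exposed turns of every pair form at most a fraction $\lambda q\ell/T\le\lambda^2/B^i$ of the epoch.

The turns $t_s$ are independent of the run, and $k\lambda^2/B^i\ge\lambda^2B$. A Chernoff bound over their choice finishes the proof. ∎

**Theorem 6.4.** *Suppose a randomized $\Lambda$-balanced algorithm for membership answers each test correctly with probability at least $2/3$ and activates at most $A$ machines per test. Then*
$$A=\Omega\left(\sqrt{\frac{\log N}{\log(\Lambda\log N)}}\right).$$

*Proof.* Choose $p\in[\ell]$ and $s\in[k]$ uniformly. The expected wait until position $p$ is first selected is at most $q\ell=o(T)$ turns. So $y_p$ has been inserted before turn $t_s$ with probability $1-o(1)$, and its true test answers yes with probability at least $2/3-o(1)$.

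Call $(p,s)$ *good* if the true test answers yes, the replay answers no, $y_p\in X_s$, and $p$ does not collide. By Lemmas 6.1 and 6.2, this happens with probability at least $1/3-0.02-o(1)>0.3$. Each good pair has a witness as in (2). We show that few witnesses have multiplicity outside the range (3).

*Low multiplicity.* A machine of $W$ belongs to $Q(y_p)$ for at most one non-colliding position $p$. So the number of good pairs whose witness has multiplicity below the range is at most
$$|W|\,k/B^{i+1/2}\le2\Lambda\ell k/\sqrt B=o(\ell k).$$

*High multiplicity.* The multiplicities for $y_p$ sum to at most $Ak$. So at most $AB^{i-1/2}$ machines have multiplicity above the range. On the event of Lemma 6.3, each is a witness for at most $2k\lambda^2/B^i$ indices $s$. Summing over $p$, this accounts for at most
$$2A\lambda^2\ell k/\sqrt B=o(\ell k)$$
good pairs.

It follows that $\mathbb E f_i(y_p)\ge0.3-o(1)$. By Lemma 6.2, $\mathbb E f_i(x)\ge1/4$ for a uniform key $x$. This holds for every $i\in[g]$, so (4) gives $5A/4\le A$, a contradiction. Therefore $A^2>\log\mu/(10^5\log\lambda)$. ∎

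## 7 Discussion and Open Problems

For bounded-degree maximal matching, we have determined the deterministic round complexity of balanced algorithms and shown that randomization lowers it substantially. A constant number of active machines is compatible with balance exactly when $\Lambda$ is polynomial, by Theorem 6.4 and Remark 4.4.

*Open Problems.* For $\Lambda\ge\log^2N$, the number of active machines needed by randomized algorithms lies between $\sqrt{\log N/\log\Lambda}$ and $\log N/\log\Lambda$, up to constants. We have not closed this gap.

We also do not know whether $O(\log\log N)$ rounds are necessary for polylogarithmic $\Lambda$. In Section 5, a single tier would suffice given a code with polylogarithmic overhead, polylogarithmically many uniformly distributed queries, and an encoding circuit of near-linear size and polylogarithmic depth. A superconstant lower bound on rounds would have to rule out such codes.

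Finally, it remains open whether Theorem 4.3 can be made uniform, whether the simulations can use $O(N)$ total memory, and whether the upper bounds of Table 1 extend to maximal matching in graphs of arbitrary degree.

## References

[1] J. Aspnes, D. Eisenstat, Y. Yin. Low-contention data structures. SPAA 2010.

[2] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. J. Algorithms, 1995.

[3] K. Batcher. Sorting networks and their applications. AFIPS 1968.

[4] E. Boyle, I. Komargodski, N. Vafa. Memory checking requires logarithmic overhead. STOC 2024.

[5] S. Yekhanin. Locally decodable codes. Foundations and Trends in Theoretical Computer Science, 2012. (Covers the standard Reed–Muller decoder used in Section 5.)

[6] S. Gilbert, L. Li. How fast can you update your MST? SPAA 2020.

[7] N. Chandran, B. Kanukurthi, R. Ostrovsky. Locally updatable and locally decodable codes. TCC 2014.

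[8] G. Cohen, T. Yankovitz. Rate amplification and query-efficient distance amplification for linear LCC and LDC. CCC 2021.

[9] A. Czumaj, G. Mishra, A. Mukherjee. Streaming graph algorithms in the massively parallel computation model. PODC 2024.

[10] L. Dhulipala, D. Durfee, J. Kulkarni, R. Peng, S. Sawlani, X. Sun. Parallel batch-dynamic graphs: algorithms and lower bounds. SODA 2020.

[11] B. Fan, H. Lim, D. Andersen, M. Kaminsky. Small cache, big effect: provable load balancing for randomly partitioned cluster services. SoCC 2011.

[12] M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. STOC 1989.

[13] O. Goldreich, R. Ostrovsky. Software protection and simulation on oblivious RAMs. J. ACM, 1996.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their applications. STOC 2004.

[15] G. F. Italiano, S. Lattanzi, V. S. Mirrokni, N. Parotsidis. Dynamic algorithms for the massively parallel computation model. SPAA 2019.

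[16] K. G. Larsen, J. B. Nielsen. Yes, there is an oblivious RAM lower bound! CRYPTO 2018.

[17] W.-K. Lin, E. Mook, D. Wichs. Doubly efficient private information retrieval and fully homomorphic RAM computation from ring LWE. STOC 2023.

[18] K. Nowicki, K. Onak. Dynamic graph algorithms with batch updates in the massively parallel computation model. SODA 2021.

[19] R. Ostrovsky, V. Shoup. Private information storage. STOC 1997.

[20] J. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. SIAM J. Discrete Math., 1995.

[21] E. Upfal, A. Wigderson. How to share memory in a distributed system. J. ACM, 1987.

[22] R. Wattenhofer, P. Widmayer. An inherent bottleneck in distributed counting. J. Parallel Distrib. Comput., 1998.
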